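\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Ns}{\mathcal N_\sigma}
\newcommand{\W}{\mathsf W_1}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\rn}{\mathfrak r_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ds}{\operatorname{dist}_*}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Memorizing Score Is Minimax Optimal on Smooth Manifolds\\ When Sampled with a High-Order Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unconstrained minimizer of the denoising score matching loss is the empirical score, whose reverse flow returns training points. Minimax guarantees for score-based generative models therefore restrict or regularize the score. We show that this is unnecessary. Let the data have a positive $\beta$-H\"older density on an unknown compact $d$-dimensional manifold in $\R^D$, with $d>2$. Integrate the flow of the empirical score all the way to zero noise by the Adams--Bashforth method of any order $k>\beta+1$, using $n^{1/(d+2\beta)}$ equal steps. The output law then has expected Wasserstein--1 error at most $Cn^{-(\beta+1)/(d+2\beta)}$. This is the minimax rate, with no logarithmic factor, no dependence on $D$, and discretization included. The number of steps is the only regularization parameter, and the same sampler switches from generalizing to memorizing at $n^{1/d}$ steps, up to logarithms. We also show that every network whose training loss is within $n^{-2}$ of the unconstrained minimum attains the same rate with a suitable continuous-time sampler, whatever its size or architecture.
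\end{abstract}

\section{Introduction}
Score-based generative models (SGMs) learn to denoise, and sample by integrating a differential equation built from the denoiser \cite{ho,song}. Suppose that the $n$ training points have a $\beta$-smooth density on an unknown $d$-dimensional manifold in $\R^D$. For $d>2$, the best possible worst-case $\W$ error is of order
\[
\rn:=n^{-(\beta+1)/(d+2\beta)}
\]
\cite{nwb,divol,ty23}. A central question is whether an SGM reaches this rate, without paying for $D$, by a procedure that can actually be run.

The main obstacle is memorization. The global minimizer of the training loss is the score of the smoothed empirical measure. Its exact reverse flow outputs training points \cite{pid}, so its error is of order $n^{-1/d}\gg\rn$. Generalization is therefore commonly attributed to the gap between the trained model and this minimizer \cite{marion,lazy}. The minimax theory enforces such a gap by minimizing over a class of carefully tuned capacity. This brings in approximation theory, logarithmic losses, and usually a nonconvex problem that is assumed to be solved exactly.

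This paper shows that the gap can be zero. A standard multistep solver with step $h$ never evaluates the score below noise level $h$, and its last step extrapolates the trajectory to zero noise. We prove that this extrapolation has bias $h^{\beta+1}$. It recovers the manifold and the density on it at the optimal order, without explicitly estimating either.

\begin{table}[h]
\centering\small
\caption{$\W$ guarantees for SGMs with a positive $\beta$-H\"older density on a manifold, $d>2$.}\label{tab}
\begin{tabular}{c|c|c|c}
\hline
Paper & Score & Sampler & Rate\\ \hline
\cite{ty24} & ERM, sparse networks & continuous & $\tilde O(C_D\,\rn)$\\
\cite{zhang,fu} & ERM, sparse networks & continuous & $\tilde O(D^{O_\beta(d)}\rn)$\\
\cite{adr} & ERM, support-aware networks & discrete & $\tilde O(\rn)$ if $\log D=O(\log n)$\\
\cite{bonis} & ERM, Sobolev constraints & continuous & $\tilde O(\rn)$\\
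\cite{lyu} & unconstrained minimizer & flow, then one denoising step & $\tilde O(n^{-2/(d+4)})$, $\beta=2$\\ \hline
Theorem~\ref{thm:main} & unconstrained minimizer & discrete & $O(\rn)$ for all $D$\\
Theorem~\ref{thm:net} & any near-minimizer & continuous & $O(\rn)$ for all $D$\\ \hline
\end{tabular}
\end{table}

\textbf{Comparison with analyses of regularized scores.}
Table~\ref{tab} lists the closest results, most of which build on \cite{oko}. Our starting point is the work of Fu, Suzuki, Lee and Nitanda \cite{fu}. They obtain the intrinsic exponent with a prefactor $D^{O_\beta(d)}$, using one sparse ReLU network per time slab, and leave optimization, discretization and shared-parameter training open. The strongest ambient dependence we know of is in the revised version of \cite{adr}, which loses only logarithms when $D$ is polynomial in $n$. That estimator first fits local models of the support and then minimizes over networks adapted to them. Our score is available in closed form, and our bound holds for every $D$.

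\textbf{Comparison with analyses of the empirical score.}
The closest idea is due to Lyu, Nguyen, Qian and Tong \cite{lyu}. They stop the empirical flow early, apply one denoising step, and obtain the $D$-free rate $\tilde O(n^{-2/(d+4)})$ for $C^2$ data. For $d\ge5$ this already shows that the empirical score can beat the empirical measure. As they explain, their output behaves like a Gaussian kernel estimator and cannot use higher smoothness. On a smooth manifold it misses the minimax rate $n^{-3/(d+4)}$ even for $\beta=2$. We attain the minimax rate for every $\beta>0$.

\subsection{Our contributions}
\begin{enumerate}[(i)]
\item \emph{The exact minimax rate from discretization alone.} For $d>2$, order $k>\beta+1$ and $N\asymp n^{1/(d+2\beta)}$ steps, the Adams--Bashforth sampler with the empirical score has error
\[
O\bigl(N^{-(\beta+1)}+n^{-1/2}N^{d/2-1}\bigr)=O(\rn)
\]
(Theorem~\ref{thm:main}). No training is needed, and one sample costs $O(NnD)$ operations.
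\item \emph{A threshold for memorization.} Up to logarithms, the sampler starts to copy the data at $N=n^{1/d}$. At the optimal $N$, the distance from an output to the training set has the same limit law as for a fresh data point (Theorem~\ref{thm:mem}).
\item \emph{Networks without capacity control.} For an arbitrary bounded denoiser with excess training loss $\Opt$, a low-noise reverse SDE followed by extrapolation has error $O(\rn+\sqrt{n\,\E\Opt})$ (Theorem~\ref{thm:net}). One network may serve all noise levels, and no complexity measure enters.
\end{enumerate}

\textbf{Technical overview.}
We split the flow at an inverse polylogarithmic noise level. Above it, nearby trajectories may separate quickly, so we compare laws. We show that the solver nearly conserves density times Jacobian determinant, in norms that do not see $D$. Below it, we compare paths. The main analytic fact is that population trajectories have essentially $\beta+1$ derivatives up to zero noise, although the vector field is singular there. The empirical denoiser is almost nonexpansive near these trajectories, so local errors add without amplification.

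\section{Background}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the operator and trace norms, and $\|U\|_{L^2}=(\E|U|^2)^{1/2}$. The vector $Z$ is standard Gaussian in $\R^D$, and $\Ns$ is the law of $\sigma Z$. The data $X_1,\dots,X_n$, $n\ge3$, are i.i.d.\ with law $P_0$ and empirical measure $P_n$. The distance $\W(P,Q)$ is the infimum of $\E|X-Y|$ over couplings of $P$ and $Q$. Constants $C,c>0$ may change between occurrences. They depend only on the solver and on the parameters $d,\beta,r_0,\Gamma,B_0,p_{\min}$ below, and never on $D$, $n$ or $N$.

\subsection{Score-based Generative Models}
\textbf{Denoisers.} For a compactly supported law $Q$ and $Y\sim Q$ independent of $Z$, let $m^Q_\sigma(x)=\E[Y\mid Y+\sigma Z=x]$. The score of $Q*\Ns$ is $(m^Q_\sigma(x)-x)/\sigma^2$, and
\begin{equation}\label{eq:cov}
\nabla m_\sigma^Q(x)=\sigma^{-2}\operatorname{Cov}(Y\mid Y+\sigma Z=x).
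\end{equation}
We write $m$ when $Q=P_0$ and $\hat m$ when $Q=P_n$.

\textbf{Empirical risk minimization (ERM).} At each noise level, the loss $\frac1n\sum_i\E|\mathsf m(X_i+\sigma Z)-X_i|^2$ is minimized over all measurable $\mathsf m$ by
\[
\hat m_\sigma(x)=\frac{\sum_iX_i\,e^{-|x-X_i|^2/2\sigma^2}}{\sum_ie^{-|x-X_i|^2/2\sigma^2}}.
\]
This is a single softmax attention layer.

\textbf{Probability flow.} The equation
\begin{equation}\label{eq:ve}
\bar x'(\sigma)=\bigl(\bar x-m^Q_\sigma(\bar x)\bigr)/\sigma
\end{equation}
transports the laws $Q*\Ns$ into one another \cite{song}. In the flow matching variables $t=\sigma/(1+\sigma)$ and $x=(1-t)\bar x$ \cite{lipman}, it reads
\begin{equation}\label{eq:fm}
x'(t)=v^Q(t,x):=\frac{x-\mu^Q(t,x)}t,\qquad \mu^Q(t,x):=\E[Y\mid(1-t)Y+tZ=x].
\end{equation}
It transports the laws $\rho^Q_t$ of $(1-t)Y+tZ$, which are exactly standard Gaussian at $t=1$. We write $v,\mu,\rho_t$ for $Q=P_0$ and $\hat v,\hat\mu,\hat\rho_t$ for $Q=P_n$, and identify these laws with their densities.

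\textbf{Generating new samples.} Fix $k\ge1$ and $N\ge2k$, and put $h=1/N$, $t_j=jh$. Draw a seed $x_N=z\sim\mathcal N(0,I_D)$. Take the first $k-1$ steps with a fixed explicit Runge--Kutta method of order at least $k$, whose nodes are its row sums and lie in $[0,1]$. Extrapolated Euler is one choice \cite[Section II.9]{hnw}. Then use the Adams--Bashforth rule
\begin{equation}\label{eq:ab}
x_{j-1}=x_j-h\sum_{i=0}^{k-1}b_i\,\hat v(t_{j+i},x_{j+i}),\qquad j=N-k+1,\dots,1.
\end{equation}
The weights are defined by $\sum_ib_if(i)=\int_{-1}^0f$ for all polynomials $f$ of degree less than $k$. Solvers of this type are in common use for SGMs \cite{pndm,deis}. Let $\widehat P_N$ be the law of $x_0$ given the data.

\subsection{Manifold Hypothesis}
Fix $\beta>0$ and put $q=\lceil\beta\rceil+2$.

\begin{assumption}[Compact manifold]\label{a1}
$\M\subset\R^D$ is a compact $d$-dimensional submanifold without boundary, and $|y|\le\Gamma$ on $\M$. For each $y\in\M$ there are a linear isometry $V_y:\R^d\to T_y\M$ and a $C^q$ map $\phi_y:\{u\in\R^d:|u|<2r_0\}\to\M$, whose image contains $\M\cap B(y,2r_0)$, such that
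\[
\phi_y(0)=y,\qquad V_y^\top(\phi_y(u)-y)=u,\qquad\|\nabla^i\phi_y\|_{\rm op}\le\Gamma\quad(1\le i\le q).
\]
\end{assumption}

\begin{assumption}[Positive H\"older density]\label{a2}
$P_0$ has a density $p_0\ge p_{\min}>0$ with respect to the volume measure of $\M$. Each $p_0\circ\phi_y$ has $\beta$-H\"older norm at most $B_0$. For integer $\beta$, this norm controls the Lipschitz constants of the derivatives of order $\beta-1$.
\end{assumption}

These assumptions are in force from now on. They follow the usual model \cite{al,divol}, and every law covered by \cite{fu} satisfies them for suitable parameters. The manifold need not be connected. Translating the data translates the output of \eqref{eq:ab}, so for this sampler the bound $|y|\le\Gamma$ only restricts the diameter.

The charts give $cr^d\le P_0(B(y,r))\le Cr^d$ for $y\in\M$ and $r\le1$. Hence a maximal $r$-separated subset of $\M$ has at most $Cr^{-d}$ points, and its Voronoi cells have diameter at most $2r$ and mass at least $cr^d$.

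\section{Flow Approximation on Smooth Manifolds}
This section describes how the solver follows the flow. All proofs are in the appendix.

\subsection{Tube Localization}
A noisy point is at distance about $\sigma\sqrt D$ from $\M$, which may far exceed the reach. But the posterior sees the noise $\xi$ only through the function $\ip\xi\cdot$ on $\M$, an observation exploited in \cite{adr}. We therefore define
\[
\|\xi\|_*=\sup_{y\in\M}\ \sup_{|u|<2r_0}\ \max_{0\le i\le q-1}\|\nabla^i\ip\xi{\phi_y}(u)\|_{\rm op},\qquad \ds(x)=\min_{y\in\M}\|x-y\|_* .
\]

\begin{lemma}[Dimension-free tube]\label{lem:tube}
\begin{enumerate}[(a)]
\item $\|\xi\|_*\le C|\xi|$. For $y,y'\in\M$, $|\ip\xi{y'-y}|\le C\|\xi\|_*|y'-y|$. If $\xi\perp T_y\M$, then $|\ip\xi{y'-y}|\le C\|\xi\|_*|y'-y|^2$.
\item $\E\exp(c\|Z\|_*^2)\le C$.
\item If $y\in\M$ is a Euclidean nearest point to $x$, then $x-y\perp T_y\M$ and $\|x-y\|_*\le C\ds(x)$.
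\end{enumerate}
\end{lemma}

\subsection{Large Noise: Accuracy in Total Variation}
The first regime uses no geometry. Put $L=4\sqrt{\log(nN)}$.

\begin{proposition}[High-order accuracy for any data set]\label{prop:large}
Fix any points $X_1,\dots,X_n$ of norm at most $\Gamma$. There is a constant $C$ such that, for $L^C\le J\le N-k$,
\[
\TV(\operatorname{Law}(x_J),\hat\rho_{t_J})\le L^CJ^{-k}+1/n.
\]
Moreover, let $\hat x(\cdot)$ solve $\hat x'=\hat v(t,\hat x)$ with $\hat x(t_J)=x_J$. On a set $\Omega_J$ of seeds of probability at least $1-1/n$, we have $|x_{J+i}-\hat x(t_{J+i})|\le L^CJ^{-k}$ for $0\le i<k$.
\end{proposition}

\subsection{Small Noise: Regularity and Stability of Trajectories}
Scaling alone suggests that the $r$-th derivative of a trajectory has size $\sigma^{1-r}$. Smoothness of the data improves this by the factor $\sigma^\beta$, up to a bounded term.

\begin{proposition}[Regularity up to zero noise]\label{prop:reg}
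Let $\bar x(\cdot)$ solve \eqref{eq:ve} for $Q=P_0$, with $\bar x(\sigma)\sim P_0*\Ns$. For every integer $r\ge2$,
\begin{equation}\label{eq:reg}
\|\bar x^{(r)}(\sigma)\|_{L^2}\le C_r(1+\sigma^{\beta+1-r}),\qquad0<\sigma\le1.
\end{equation}
The corresponding solution $x(t)$ of \eqref{eq:fm} obeys the same bound for $t\le1/2$. Almost surely $\bar x$ has a $C^1$ extension to $\sigma=0$, and $x(0)=\bar x(0)\sim P_0$. Finally, for $\sigma_0\le1$ and $\lambda>0$,
\begin{equation}\label{eq:stay}
\Pr\Bigl[\sup_{\sigma\le\sigma_0}\ds(\bar x(\sigma))>\lambda\sigma_0\Bigr]\le Ce^{-c\lambda^2}.
\end{equation}
\end{proposition}

The field \eqref{eq:fm} has Lipschitz constant of order $1/t$ even near $\M$, so Gr\"onwall's inequality would lose a power of $N$. The next lemma avoids this loss. In its main application, $e_l$ is the error at step $l$ and $e_l-lg_l$ is the resulting change in the denoiser.

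\begin{lemma}[Multistep stability]\label{lem:stab}
Let $\kappa\in[0,1]$ and $\varrho\in(0,\infty]$. Suppose that vectors in $\R^D$ satisfy
\begin{equation}\label{eq:rec}
e_{j-1}=e_j-\sum_{i=0}^{k-1}b_ig_{j+i}+r_j\qquad(1\le j\le J),
\end{equation}
and that $|e_l|\le\varrho$ implies $|e_l-lg_l|\le(1+\kappa)|e_l|$ for $1\le l<J+k$. Put $S=\max_{J\le l<J+k}|e_l|+\sum_{j\le J}|r_j|$. There is a constant $C_k$ such that $\max_l|e_l|\le C_kJ^{4\kappa}S$ whenever $C_kJ^{4\kappa}S\le\varrho$.
\end{lemma}

\section{Score Estimation on Smooth Manifolds}
Above the typical spacing of the data, the empirical denoiser needs no regularization. Put
\[
\eps=1/\log n,\qquad\sigma_-=\bigl((\log n)^{d+4}/n\bigr)^{1/d},\qquad\sigma_+=\eps^{2+1/\beta}.
\]

\begin{proposition}[The empirical denoiser]\label{prop:est}
For $n\ge C$ there is an event $\mathcal E$, determined by the data and of probability at least $1-1/n$, such that the following hold for all $\sigma\in[\sigma_-,\sigma_+]$.
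\begin{enumerate}[(a)]
\item On $\mathcal E$, if $\ds(x)\le\eps$, then $\|\nabla\hat m_\sigma(x)\|_{\rm op}\le1+C\eps$ and $|\nabla\hat m_\sigma(x)\xi|\le C\|\xi\|_*$ for all $\xi$.
\item If $x\sim P_0*\Ns$ is independent of the data, then $\|\mathbf 1_{\mathcal E}(\hat m_\sigma-m_\sigma)(x)\|_{L^2}\le Cn^{-1/2}\sigma^{1-d/2}$.
\item $\E\,\TV(P_n*\Ns,P_0*\Ns)\le C(n\sigma^d)^{-1/2}$.
\end{enumerate}
\end{proposition}

Part (a) lets us use Lemma~\ref{lem:stab} with $\kappa=C/\log n$, so that $J^{4\kappa}$ is bounded. Part (b) contains no logarithm. These two facts are why the final rate is exact.

\section{Distribution Estimation in $\W$ Distance}
Two errors dominate, and both come from the last few steps. By \eqref{eq:reg}, the truncation error at step $j$ is of order $h^{\beta+1}j^{\beta-k}$. By Proposition~\ref{prop:est}(b), the statistical error there is of order $n^{-1/2}h^{1-d/2}j^{-d/2}$. The first is summable when $k>\beta+1$, and the second when $d>2$.

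\begin{theorem}[Main $\W$ guarantee]\label{thm:main}
For all $d,k\ge1$ and $\beta>0$ there is a constant $C$, independent of $D$, such that for $2k\le N\le n^{1/d}/(\log n)^C$,
\begin{equation}\label{eq:main}
\E\,\W(P_0,\widehat P_N)\le C\bigl(N^{-(\beta+1)}+n^{-1/2}N^{d/2-1}\bigr)+C(\log n)^C\bigl(N^{-k}+n^{-1/2}\bigr).
\end{equation}
In particular, if $d>2$, $k>\beta+1$ and $N=\max\{2k,\lceil n^{1/(d+2\beta)}\rceil\}$, then
\[
\E\,\W(P_0,\widehat P_N)\le C\,n^{-(\beta+1)/(d+2\beta)}.
\]
\end{theorem}

This matches the minimax lower bound \cite{divol,ty23}. For $d\le2$, the same choices give $\tilde O(n^{-1/2})$. The upper limit on $N$ is necessary up to logarithms, as the next result shows.

\begin{theorem}[Generalization and memorization]\label{thm:mem}
Fix $P_0$, $d>2$ and $k>\beta+1$. Let $\mathsf d_n=\min_i|x_0-X_i|$, and let $\omega_d$ be the volume of the unit ball of $\R^d$. There is a constant $C$ such that the following hold as $n\to\infty$.
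\begin{enumerate}[(a)]
\item If $N/n^{1/(d(\beta+1))}\to\infty$ and $N\le n^{1/d}/(\log n)^C$, then for every $r>0$,
\[
\Pr[n^{1/d}\mathsf d_n>r]\to\int e^{-\omega_dp_0(y)r^d}\,P_0(dy).
\]
This is also the limit for an independent draw from $P_0$.
\item If $N\ge n^{1/d}(\log n)^C$, then $\mathsf d_n\le C\log(nN)/N=o(n^{-1/d})$ with probability tending to one.
\end{enumerate}
\end{theorem}

\textbf{Trained networks.} A trained network only approximates $\hat m$, and only in mean square. A small amount of sampling noise makes the result robust to such errors. Let $h=n^{-1/(d+2\beta)}$ and $\eta=n^{-1/2}$. Let $\mathsf m_\sigma(x)$, $\sigma\in[h,n]$, be any measurable, data-dependent denoiser with $|\mathsf m|\le\Gamma$. Define
\[
\widehat{\mathcal L}(\mathsf m)=\frac1n\sum_{i=1}^n\int_h^n\E_Z|\mathsf m_\sigma(X_i+\sigma Z)-X_i|^2\,\frac{d\sigma}{\sigma^3},\qquad\Opt=\widehat{\mathcal L}(\mathsf m)-\widehat{\mathcal L}(\hat m).
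\]
After the substitution $\sigma^2=e^{2\tau}-1$, this is the usual denoising score matching loss for the Ornstein--Uhlenbeck process in time $\tau$. Clipping a network to $|\mathsf m|\le\Gamma$ can only decrease it. With $\sigma=e^{-s}$, run
\begin{equation}\label{eq:sde}
d\xi_s=(1+\eta^2)\bigl(\mathsf m_\sigma(\xi_s)-\xi_s\bigr)ds+\sqrt2\,\eta\sigma\,dB_s
\end{equation}
from $\mathcal N(0,n^2I_D)$ at $\sigma=n$ down to $\sigma=h$. Fix a polynomial $\mathsf K$ with $\int_1^2\mathsf K(\theta)\theta^i\,d\theta=\mathbf 1\{i=0\}$ for $0\le i<k$. Let $\widehat P^{\mathsf m}$ be the law, given the data and $\mathsf m$, of the extrapolated prediction
\begin{equation}\label{eq:out}
\int_1^2\mathsf K(\theta)\,\mathsf m_{h\theta}\bigl(\xi_{-\log(h\theta)}\bigr)\,d\theta.
\end{equation}

\begin{theorem}[Small training loss suffices]\label{thm:net}
If $d>2$ and $k>\beta+1$, then
\[
\E\,\W(P_0,\widehat P^{\mathsf m})\le C\bigl(\rn+\sqrt{n\,\E\Opt}\bigr).
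\]
In particular, any training procedure with $\E\Opt\le n^{-2}$ attains the minimax rate.
\end{theorem}

\section{Conclusion}
Under the manifold hypothesis, the global minimizer of the score matching loss supports minimax optimal generation in any ambient dimension. The order of the solver plays the role of a kernel order, and its step size that of a bandwidth.

The results have limits. The step size is chosen using $d$ and $\beta$, the data lie exactly on $\M$, and the density is bounded below. The constants may grow quickly with $d$, and the range of $N$ in Theorem~\ref{thm:mem}(a) is nonempty only for large $n$. We therefore do not claim that this mechanism is the dominant one in present image models. Theorem~\ref{thm:net} uses a continuous-time sampler, and we have not optimized its tolerance $n^{-2}$.

\appendix
\section{Further Related Work}
\textbf{High-order bias correction.} Reducing kernel bias by moving points, which preserves positivity, is known as data sharpening \cite{hall}. Liang \cite{liang} constructs denoisers from derivatives of the noisy density that recover a full-dimensional law to higher order. Zhang \cite{szhang} studies rules for completing a sampler to zero noise, and shows that plain denoising has sharp quadratic error on a manifold. Divol \cite{divol} attains the minimax rate by a kernel estimator on an estimated manifold.

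\textbf{Deterministic samplers.} Tracking a density ratio along a deterministic sampler goes back to \cite{lwcc}. High-order Runge--Kutta bounds with ambient dependence are proved in \cite{hhl}, and first-order intrinsic bounds in \cite{tangyan}. The Laplace integrals in Appendix~\ref{app:small} are centered at a nearest point, as in \cite{fu}.

\textbf{Overfitting.} The impossibility results of \cite{benign} concern having small training and test losses together. They do not conflict with ours: the empirical score is a poor estimate at very small noise, but our samplers never evaluate it there.

\section{Tube Localization}
\begin{proof}[Proof of Lemma~\ref{lem:tube}]
(a) The first bound follows from Assumption~\ref{a1}. If $|y'-y|<2r_0$, then $y'=\phi_y(u)$ with $|u|\le|y'-y|$. Apply Taylor's formula to $\ip\xi{\phi_y}$ at $0$, noting that $q-1\ge2$ and that the gradient vanishes when $\xi\perp T_y\M$. If $|y'-y|\ge2r_0$, use $|\ip\xi{y'-y}|\le2\|\xi\|_*$.

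(b) Fix an $r_0$-net $\{y_a\}$ of $\M$ with at most $C$ points. Near any $u$, we have $\phi_y=\phi_{y_a}\circ T$ for some $a$, where $T=V_{y_a}^\top(\phi_y-y_a)$ has derivatives bounded by $\Gamma$. By the chain rule,
\[
\|Z\|_*\le C\max_a\max_{|\alpha|\le q-1}\sup_u|\ip Z{\partial^\alpha\phi_{y_a}(u)}|.
\]
Each of these boundedly many Gaussian processes is indexed by a bounded, $\Gamma$-Lipschitz image of a $d$-dimensional ball. Dudley's entropy bound and Gaussian concentration \cite{blm} give the claim.

(c) Orthogonality is the first-order condition. Let $y_1$ attain $\ds(x)$. Since $|x-y|\le|x-y_1|$, part (a) gives
\[
|y-y_1|^2\le2\ip{x-y_1}{y-y_1}\le C\ds(x)|y-y_1|.
\]
Hence $\|x-y\|_*\le\|x-y_1\|_*+C|y-y_1|\le C\ds(x)$.
\end{proof}

\section{The Large-Noise Regime}\label{app:large}
Let $\mathcal U$ be the set of unit vectors $(X_i-X_l)/|X_i-X_l|$ with $X_i\ne X_l$. Define
\[
\|\zeta\|_\circ=\max_{u\in\mathcal U}|\ip\zeta u|,\qquad\|w\|_\bullet=\inf\Bigl\{\sum_{u\in\mathcal U}|c_u|:w=\sum_{u\in\mathcal U}c_uu\Bigr\}.
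\]
The second is a norm on the span of $\mathcal U$ and is infinite elsewhere. We have $\|w\|_\circ\le|w|\le\|w\|_\bullet$, $|\ip\zeta w|\le\|\zeta\|_\circ\|w\|_\bullet$ and $\|X_i-X_l\|_\bullet=|X_i-X_l|$. A union bound gives $\Pr[\|Z\|_\circ>L]\le(nN)^{-6}$. Thus
\[
G_t=\{(1-t)X_a+t\zeta:\ a\le n,\ \|\zeta\|_\circ\le L\}\quad\text{satisfies}\quad\hat\rho_t(G_t^c)\le(nN)^{-6}.
\]

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Each $x_j$ is a smooth function of the seed $z$. Let $K_j=\nabla_zx_j$ and
\[
\Omega_j=\{z:x_l\in G_{t_l}\text{ for all }j\le l\le N\}.
\]
All indices $j$ below are at least $L^C$, for a sufficiently large $C$.

\emph{Step 1: a local frame.} Suppose $z\in\Omega_j$ and $K_j$ is invertible. Choose any representation $x_j=\Lambda_j(t_j)$, where $\Lambda_j(t)=(1-t)X_a+t\zeta$ and $\|\zeta\|_\circ\le L$. The \emph{frame at $j$} consists of the coordinates $\theta$ and $U=(w,E)$ given by
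\[
t=t_j\theta,\qquad x=\Lambda_j(t)+t_jw,\qquad K=(\theta I+E)K_j,
\]
with the norm $\|U\|=\|w\|_\bullet+\|E\|_1$. Put $\delta_i=(X_i-X_a)/t_j$ and $\alpha=1/\theta-t_j$. The posterior weights at $(t,x)$ are
\[
\pi_i=e^{\psi_i}\Big/\sum_le^{\psi_l},\qquad\psi_i=\alpha\ip{\zeta+w/\theta}{\delta_i}-\alpha^2|\delta_i|^2/2.
\]
Let $g=\sum_i\pi_i\delta_i=(\hat\mu-X_a)/t_j$ and $H=\nabla_x\hat\mu=(\alpha/\theta)(\sum_i\pi_i\delta_i\delta_i^\top-gg^\top)$. The system $x'=\hat v$, $K'=(\nabla\hat v)K$ becomes
\[
\frac{dU}{d\theta}=F(\theta,U):=\Bigl(\frac{w-g}\theta,\ \frac E\theta-H\Bigl(I+\frac E\theta\Bigr)\Bigr).
\]
Both numerical methods commute with differentiation in $z$ and with this affine change of variables. So the coordinates $U_l$ of $(x_l,K_l)$ follow the same methods for $F$, with nodes $\theta_l=l/j$, and $U_j=0$.

Suppose $\theta\in[1/2,2]$ and $\|w\|_\circ\le1/4$. Since $\psi_a=0$, we have $\pi_i\le e^{\psi_i}\le e^{-|\alpha\delta_i|^2/4}$ whenever $|\alpha\delta_i|\ge8L$. If $t_j\le1/4$ then $\alpha\ge1/4$, and otherwise all $|\delta_i|\le8\Gamma$. As $n\le e^{L^2/16}$, in both cases $\sum_i\pi_i|\delta_i|^p\le C_pL^p$ for every $p\ge1$. In particular,
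\begin{equation}\label{eq:gH}
\|g\|_\bullet\le CL,\qquad\|H\|_1\le CL^2.
\end{equation}
Each derivative of $\psi_i$ in $(\theta,w)$ of fixed order is at most $CL(1+|\delta_i|)^2$. Derivatives of $g$ and $H$ are therefore bounded by products of the moments above. Hence, on $\{\theta\in[1/2,2],\ \|U\|\le1/4\}$, we have $\|F\|\le C_1L^2$, and the derivatives of $F$ up to order $k+1$ have norm at most $L^C$.

\emph{Step 2: the recent history stays in the frame.} We show by downward induction on $j$ that, for $z\in\Omega_j$ and in every frame at $j$,
\begin{equation}\label{eq:hist}
\|U_{j-1}\|\le AL^2/j,\qquad\|U_l\|\le CAL^2/j\quad\bigl(j\le l\le\min\{N,j+2k^2\}\bigr).
\end{equation}
Here $A\ge1$ depends only on $C_1$ and the coefficients of the methods. The first bound shows that $K_{j-1}$ is invertible, so that the next frame is defined. The induction starts from $K_N=I$.

Suppose the first bound holds at all indices $l>j$, and fix a frame at each index. The affine function $\Lambda_{l-1}-\Lambda_l$ has $\bullet$-norm at most $AL^2h$ at time $t_{l-1}$. At time $0$ it is a difference of two data points. By \eqref{eq:gH} in the frames at $l$ and $l-1$, both points lie within $CLt_l$ of $\hat\mu(t_{l-1},x_{l-1})$. So the slope of $\Lambda_{l-1}-\Lambda_l$ has $\bullet$-norm at most $CL$. Summing at most $2k^2$ such differences gives
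\[
\|x_l-\Lambda_j(t_l)\|_\bullet=\|(\Lambda_l-\Lambda_j)(t_l)\|_\bullet\le CAL^2h.
\]
Likewise, $K_{l-1}/t_{l-1}=(I+E')K_l/t_l$ with $\|E'\|_1\le2AL^2/l$. Inverting and multiplying at most $2k^2$ such factors gives $\|E_l\|_1\le CAL^2/j$ in the frame at $j$. This proves the second bound.

The second bound is below $1/4$, so every value of $F$ used in an Adams--Bashforth step from $j$ has norm at most $C_1L^2$. For a Runge--Kutta step the same holds by induction over the stages. Since $U_j=0$ and the step is $1/j$, the first bound follows.

\emph{Step 3: the one-step defect.} Work in the frame at $j$. Let $\mathfrak d_l$ be the distance from $U_{l-1}$ to the value at $\theta_{l-1}$ of the exact solution through $(\theta_l,U_l)$. In the window of \eqref{eq:hist}, these exact solutions stay in $\|U\|\le1/4$, their flow maps are $2$-Lipschitz, and $\mathfrak d_l\le1$.

For a Runge--Kutta step, Taylor expansion in the step size gives $\mathfrak d_l\le L^Cj^{-k-1}$ \cite[Section II.3]{hnw}. For an Adams--Bashforth step, the exact solution through $(\theta_l,U_l)$ satisfies the multistep relation up to an error $L^Cj^{-k-1}$. At $\theta_{l+i}$ it lies within $2(\mathfrak d_{l+1}+\dots+\mathfrak d_{l+i})$ of $U_{l+i}$. Therefore
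\[
\mathfrak d_l\le L^Cj^{-k-1}+L^Cj^{-1}\max_{1\le i<k}\mathfrak d_{l+i}.
\]
Substituting this bound into itself $k+1$ times stays within the window, and gives
\begin{equation}\label{eq:defect}
\mathfrak d_l\le L^Cj^{-k-1}\qquad\bigl(j\le l\le\min\{N,j+k-1\}\bigr).
\end{equation}
Taking $j=J$ proves the pathwise bound of the proposition on $\Omega_J$.

\emph{Step 4: an almost conserved quantity.} By the continuity equation, $\log\hat\rho_t(x)+\log|\det K|$ is constant along exact solutions. In the frame at $j$, the terms $D\log\theta$ cancel, and this quantity equals a constant plus
\[
-\frac{\ip\zeta w}\theta-\frac{|w|^2}{2\theta^2}+\log\sum_ie^{\psi_i}+\log\det\Bigl(I+\frac E\theta\Bigr).
\]
This function is $L^C$-Lipschitz in $U$ on $\|U\|\le1/4$. By \eqref{eq:defect}, the step from $j$ changes it by at most $L^Cj^{-k-1}$. Summing over the steps gives, on $\Omega_j$,
\begin{equation}\label{eq:ratio}
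\hat\rho_1(z)\le\exp(L^Cj^{-k})\,\hat\rho_{t_{j-1}}(x_{j-1})\,|\det K_{j-1}|.
\end{equation}

\emph{Step 5: injectivity.} We claim that $\hat\mu(t_j,\cdot)$ is $CL^2$-Lipschitz on $G_{t_j}$. Take $x,x'\in G_{t_j}$, with base points $X_a,X_{a'}$. If $|x-x'|\le t_j/4$, the bound on $H$ in \eqref{eq:gH} holds along the segment between them. Otherwise, pairing $x-x'$ with the direction of $X_a-X_{a'}$ gives
\[
|X_a-X_{a'}|\le|x-x'|+2(L+\Gamma)t_j\le CL|x-x'|,
\]
and the bound on $g$ proves the claim.

For two seeds in $\Omega_j$, let $\Delta_l$ be the distance between their iterates. Then $\Delta_{l-1}\ge\Delta_l/2$ for all $l\ge j$, by downward induction. For the Runge--Kutta steps this holds because $\hat v$ is globally $C$-Lipschitz for $t\ge1/2$. For the other steps,
\[
|\Delta_{l-1}-\Delta_l|\le CL^2l^{-1}\max_{i<k}\Delta_{l+i}\le C2^kL^2l^{-1}\Delta_l\le\Delta_l/2.
\]
Hence $z\mapsto x_{j-1}$ is injective on $\Omega_j$.

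\emph{Step 6: conclusion.} By \eqref{eq:ratio} and the change of variables formula, every Borel set $B$ satisfies
\[
\Pr[z\in\Omega_j,\ x_{j-1}\in B]\le\exp(L^Cj^{-k})\,\hat\rho_{t_{j-1}}(B).
\]
Taking $B=G_{t_{j-1}}^c$ gives $\Pr[\Omega_j\setminus\Omega_{j-1}]\le2(nN)^{-6}$. Also $\Pr[\Omega_N^c]\le(nN)^{-6}$, so $\Pr[\Omega_J^c]\le1/n$. Taking $j=J+1$ and arbitrary $B$ gives the total variation bound.
\end{proof}

\section{The Small-Noise Regime}\label{app:small}
\subsection{Regularity of trajectories}
\begin{proof}[Proof of Proposition~\ref{prop:reg}]
For a compactly supported law $Q$, put
\[
A_1^Q=(x-m_\sigma^Q(x))/\sigma,\qquad A^Q_{r+1}=(\partial_\sigma+A_1^Q\cdot\nabla)A^Q_r.
\]
Every solution of \eqref{eq:ve} satisfies $\bar x^{(r)}=A_r^Q(\sigma,\bar x)$. Fix $r\ge2$, on which constants may now depend. We prove that for all $x$ and all $\sigma\le1$,
\begin{equation}\label{eq:point}
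|A_r^{P_0}(\sigma,x)|\le CR^C(1+\sigma^{\beta+1-r}),\qquad R:=1+\ds(x)/\sigma.
\end{equation}
Let $y\in\M$ be a nearest point to $x$, and put $\nu=(x-y)/\sigma$. By Lemma~\ref{lem:tube}(c), $\nu\perp T_y\M$ and $\|\nu\|_*\le CR$.

\emph{Step 1: derivatives are posterior moments.} Let $\mathbf E$ average over independent draws $Y_1,Y_2,\dots$ from the posterior of $Q$ at $(\sigma,x)$. Put $Z_a=(x-Y_a)/\sigma$, so that $A_1^Q=\mathbf EZ_1$. At fixed $Y_a$, the operator $\mathcal D=\sigma(\partial_\sigma+A^Q_1\cdot\nabla)$ acts by $\mathcal DZ_a=A_1^Q-Z_a$. The posterior weight is proportional to $e^{-|Z_a|^2/2}$. So for a polynomial $f$ in $Z_1,\dots,Z_p$,
\[
\mathcal D\,\mathbf Ef=\mathbf E\,\mathcal Df+\sum_{a\le p}\mathbf E\Bigl[f\bigl(\ip{Z_a}{Z_a-Z_{p+2}}-\ip{Z_{p+1}}{Z_{p+1}-Z_{p+2}}\bigr)\Bigr].
\]
In particular, $\sigma A_2^Q=\mathbf E[(Z_1-Z_2)\ip{Z_1}{Z_1-Z_3}]$. Consider the linear span of the expressions
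\[
\mathbf E\Bigl[(Z_a-Z_b)\prod_l\ip{Z_{c_l}}{Z_{a_l}-Z_{b_l}}\Bigr].
\]
It is closed under $\mathcal D$, because $\mathcal D(Z_a-Z_b)=-(Z_a-Z_b)$ and each occurrence of $A_1^Q$ can be replaced by a new $Z_c$. Since $\sigma^rA^Q_{r+1}=(\mathcal D-r+1)(\sigma^{r-1}A^Q_r)$, the span contains $\sigma^{r-1}A_r^Q$, with coefficients that depend only on $r$. Writing $Z_a=\nu-\delta_a$ with $\delta_a=(Y_a-y)/\sigma$, we obtain
\begin{equation}\label{eq:replica}
\sigma^{r-1}A_r^Q(\sigma,x)=\frac{\int\Psi\,\prod_{a\le p}e^{\ip\nu{\delta_a}-|\delta_a|^2/2}\,Q(dY_a)}{\bigl(\int e^{\ip\nu{\delta_1}-|\delta_1|^2/2}\,Q(dY_1)\bigr)^p}.
\end{equation}
Here $\Psi$ is a sum of vectors $\delta_a$ times polynomials in the scalars $\ip{\delta_b}{\delta_c}$ and $\ip\nu{\delta_b}$. Neither $p$ nor these polynomials depend on $Q$ or $D$.

For $Q=P_0$, we have $|\delta_a|\le C/\sigma$ and $|\ip\nu{\delta_a}|\le CR/\sigma$. So $|A_r^{P_0}|\le C(R/\sigma)^C$, which proves \eqref{eq:point} when $\sigma R\ge c_0$. From now on assume $\sigma R<c_0$, for a small constant $c_0$.

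\emph{Step 2: replace the law by its Taylor model.} In the chart $\phi=\phi_y$, the law $P_0$ has density $a=(p_0\circ\phi)\det(\nabla\phi^\top\nabla\phi)^{1/2}$, whose $\beta$-H\"older norm is at most $C$. Let $\tilde\phi$ and $\tilde a$ be the Taylor polynomials of $\phi$ and $a$ at $0$, of degrees $\lceil\beta\rceil$ and $\lceil\beta\rceil-1$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ near $0$ and is supported in a ball of constant radius on which $\tilde a\ge p_{\min}/2$. Let $\tilde Q$ be the normalized image of $\chi\tilde a\,du$ under $\tilde\phi$.

Put $\delta(w)=(\phi(\sigma w)-y)/\sigma$ and $\tilde\delta(w)=(\tilde\phi(\sigma w)-y)/\sigma$. Both have tangential part $V_yw$. On the support of $\chi(\sigma w)$, their norms lie in $[|w|,C|w|]$, and their inner products with $\nu$ are at most $CR\sigma|w|^2\le|w|^2/4$ in absolute value. So for both laws, the exponent in \eqref{eq:replica} lies in $[-C|w|^2,-|w|^2/4]$. Since $\|\cdot\|_*$ controls $\lceil\beta\rceil+1$ derivatives, Taylor's theorem gives
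\[
|\delta-\tilde\delta|+|\ip\nu{\delta-\tilde\delta}|\le CR\sigma^\beta|w|^{\beta+1},\qquad|(a-\tilde a)(\sigma w)|\le C\sigma^\beta|w|^\beta.
\]
On the part of $P_0$ removed by the cutoff, $|\delta_a|\ge c/\sigma$, and the exponent is at most $-|\delta_a|^2/4$ by Lemma~\ref{lem:tube}(a).

Now substitute $u=\sigma w$ in \eqref{eq:replica}, and cancel the factors $\sigma^d$ and the normalization of $\tilde Q$. The two denominators are at least $c$. The numerators and denominators are at most $CR^C$. Between the two laws, each of them changes by at most $CR^C(\sigma^\beta+\sigma^{-C}e^{-c/\sigma^2})$. Hence
\begin{equation}\label{eq:freeze}
|A_r^{P_0}(\sigma,x)-A_r^{\tilde Q}(\sigma,x)|\le CR^C\sigma^{\beta+1-r}.
\end{equation}

\emph{Step 3: remove the singularity for the Taylor model.} Let $\Delta(s,u,w)=\int_0^1\nabla\tilde\phi(u+\theta sw)w\,d\theta$, and define
\[
g(s,u,\zeta)=\frac{\int\Delta\,e^{\ip\zeta\Delta-|\Delta|^2/2}(\chi\tilde a)(u+sw)\,dw}{\int e^{\ip\zeta\Delta-|\Delta|^2/2}(\chi\tilde a)(u+sw)\,dw}.
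\]
For $s>0$,
\[
m_s^{\tilde Q}(\tilde\phi(u)+s\zeta)=\tilde\phi(u)+s\,g(s,u,\zeta).
\]
The map $\Delta$ is polynomial and $|\Delta|\ge|w|$. So for $u$ near $0$, the function $g$ is smooth in all its arguments, including at $s=0$.

Consider the points $(s,0,\nu)$ with $0\le s\le\sigma$. As in Step 2, the exponent there lies in $[-C|w|^2,-|w|^2/4]$ on the support of the integrand, and the denominator is at least $c$. The coefficients of $\Delta$ have norm at most $C$, and inner product at most $CR$ with $\nu$. So each derivative of $\Delta$, $\ip\zeta\Delta$ and $(\chi\tilde a)(u+sw)$ in $(s,u,\zeta)$ is at most $CR(1+|w|)^C$. It follows that $g$ and its derivatives up to order $r$ have operator norm at most $CR^C$ at these points.

At $s=0$ the integral is Gaussian, and
\[
g(0,u,\zeta)=\nabla\tilde\phi(u)\,\omega(u,\zeta),\qquad\omega:=(\nabla\tilde\phi^\top\nabla\tilde\phi)^{-1}\nabla\tilde\phi^\top\zeta.
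\]
Put $W(s,u,\zeta)=\int_0^1(\partial_sg)(\theta s,u,\zeta)\,d\theta$, so that $g=\nabla\tilde\phi\,\omega+sW$. Near $s=\sigma$, solve the nonsingular system
\[
u'=-\omega(u,\zeta),\qquad\zeta'=-W(s,u,\zeta),\qquad(u,\zeta)(\sigma)=(0,\nu).
\]
The curve $\tilde x(s)=\tilde\phi(u)+s\zeta$ passes through $x$ at $s=\sigma$, and
\[
\tilde x'=-\nabla\tilde\phi\,\omega+\zeta-sW=\zeta-g=\bigl(\tilde x-m_s^{\tilde Q}(\tilde x)\bigr)/s.
\]
So it solves \eqref{eq:ve} for $\tilde Q$, and $\tilde x''=-W-\frac d{ds}g(s,u,\zeta)$. By the chain rule, $A_r^{\tilde Q}(\sigma,x)=\tilde x^{(r)}(\sigma)$ is a fixed sum of compositions of $\omega$, $W$ and derivatives of $g,\omega,W$, all evaluated at $(\sigma,0,\nu)$. Each has norm at most $CR^C$. Thus $|A_r^{\tilde Q}(\sigma,x)|\le CR^C$, and \eqref{eq:freeze} gives \eqref{eq:point}.

\emph{Step 4: consequences.} At $x=Y+\sigma Z$ we have $R\le1+\|Z\|_*$. So \eqref{eq:point} and Lemma~\ref{lem:tube}(b) give \eqref{eq:reg}. Direct differentiation gives $x''(t)=(1+\sigma)^3\bar x''(\sigma)$, which transfers the bound to $x(t)$.

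Since $\beta>0$, \eqref{eq:reg} gives $\E\int_0^1|\bar x''|<\infty$. This yields the $C^1$ extension, and $\bar x(0)\sim P_0$ by weak convergence. Finally, $\ds(\bar x(\sigma))\le\int_0^{\sigma_0}\|\bar x'(s)\|_*\,ds$ for $\sigma\le\sigma_0$, and $\bar x'(s)$ has the law of $\E[Z\mid Y+sZ]$. Two applications of Jensen's inequality give
\[
\E\exp\Bigl(c\Bigl(\frac1{\sigma_0}\int_0^{\sigma_0}\|\bar x'(s)\|_*\,ds\Bigr)^2\Bigr)\le\E e^{c\|Z\|_*^2}\le C,
\]
which proves \eqref{eq:stay}.
\end{proof}

\subsection{Stability of the solver}
\begin{proof}[Proof of Lemma~\ref{lem:stab}]
When $|e_l|\le\varrho$, the hypothesis gives $|g_l|\le3|e_l|/l$ and $\ip{e_l}{g_l}\ge-\kappa|e_l|^2/l$. Put $B_i=\sum_{l=i}^{k-1}b_l$ and
\[
u_j=e_j-\sum_{i=1}^{k-1}B_ig_{j+i}.
\]
Since $B_0=1$, the recursion \eqref{eq:rec} becomes $u_{j-1}=u_j-g_j+r_j$.

Let $C_0=3\sum_i|B_i|$ and $M_J=(1+C_0)S$. Suppose that $|u_j|\le M_j$ and that $|e_l|\le2M_j\le\varrho$ for all $l\ge j$. This holds for $j=J$. Then $|e_j-u_j|\le2C_0M_j/j$, and
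\[
|u_j-g_j|^2=|u_j|^2-2\ip{e_j}{g_j}+2\ip{e_j-u_j}{g_j}+|g_j|^2\le M_j^2\Bigl(1+\frac{8\kappa}j+\frac C{j^2}\Bigr).
\]
So $|u_{j-1}|\le M_{j-1}:=(1+4\kappa/j+C/j^2)M_j+|r_j|$. If $j\ge2C_0$, then also $|e_{j-1}|\le M_{j-1}+2C_0M_j/j\le2M_{j-1}$.

All the $M_j$ are at most $CJ^{4\kappa}S$. For large $C_k$, the induction therefore continues while $j\ge2C_0$. Fewer than $2C_0$ steps remain. By \eqref{eq:rec}, each of them multiplies the running maximum of $|e_l|$ by at most a constant and adds $|r_j|$. Enlarging $C_k$ keeps these errors below $\varrho$ and completes the proof.
\end{proof}

We record a consequence for straight lines. Let $\Lambda(t)=y+t\nu$ be any line, and put $e_l=x_l-\Lambda(t_l)$ and $f_l=\hat\mu(t_l,x_l)-y$. For $J\le N-k+1$, \eqref{eq:rec} holds with $g_l=e_l/l$ and $r_j=\sum_ib_if_{j+i}/(j+i)$. The value $e_j$ does not change if we set $f_l=0$ for $l\le j$ in this linear recursion. So the lemma, with $\kappa=0$ and $\varrho=\infty$, gives
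\begin{equation}\label{eq:line}
|e_j|\le C\max_{J\le l<J+k}|e_l|+C\sum_{j<l<J+k}|f_l|/l\qquad(0\le j\le J).
\end{equation}
Take $\Lambda(t)=tz$ and $J=N-k+1$. The starting steps integrate $e'=(e-\hat\mu)/t$ from $e_N=0$ at times $t\ge1/2$, with $|\hat\mu|\le\Gamma$. So their errors are at most $C$. Hence, for every seed and every data set,
\begin{equation}\label{eq:apriori}
|x_0|\le C\log N.
\end{equation}

\section{Score Estimation}
\begin{proof}[Proof of Proposition~\ref{prop:est}]
\emph{Step 1: a uniform quadrature rule.} Partition $\M$ into the Voronoi cells of a maximal $\eps\sigma_-$-separated set. Let $\mathcal E$ be the event that $|P_n(A)-P_0(A)|\le\eps P_0(A)$ for every cell $A$. There are at most $Cn$ cells, and $n\eps^2P_0(A)\ge c\log^2n$. The Chernoff bound gives $\Pr[\mathcal E^c]\le1/n$ for $n\ge C$.

Fix $y\in\M$ and $\sigma\in[\sigma_-,\sigma_+]$, and write $\delta=(y'-y)/\sigma$. Let $\Psi$ be scalar or matrix valued, with $\|\Psi(\delta)\|_{\rm op}+\|\nabla\Psi(\delta)\|_{\rm op}\le Ce^{-|\delta|^2/8}$. We claim that
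\begin{equation}\label{eq:quad}
\sigma^{-d}\int\Psi(\delta)\,Q(dy')=p_0(y)\int_{\R^d}\Psi(V_yw)\,dw+O(\eps)
\end{equation}
for $Q=P_0$, and on $\mathcal E$ also for $Q=P_n$.

For $P_0$, substitute $y'=\phi_y(\sigma w)$. Then $\delta-V_yw$ is normal and of size $O(\sigma|w|^2)$, and the chart density is $p_0(y)+O(|\sigma w|^{\min\{\beta,1\}})$. The region outside the chart contributes $O(\sigma^{-d}e^{-c/\sigma^2})$. Since $\sigma_+^{\min\{\beta,1\}}\le\eps$, the claim follows.

For $P_n$, note that the oscillation of $\Psi(\delta)$ on a cell $A$ is at most $C\eps\inf_Ae^{-|\delta|^2/16}$. So on $\mathcal E$, replacing $P_0$ by $P_n$ changes the left side of \eqref{eq:quad} by at most $C\eps\sigma^{-d}\int e^{-|\delta|^2/16}dP_0\le C\eps$.

\emph{Step 2: proof of (a).} Let $\ds(x)\le\eps$, and let $y$ be a nearest point to $x$. The posterior weight of $y'$ is proportional to
\[
\varpi(y')=\exp\bigl(\ip{x-y}{y'-y}/\sigma^2-|\delta|^2/2\bigr).
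\]
By Lemma~\ref{lem:tube}, $e^{-(1+C\eps)|\delta|^2/2}\le\varpi\le e^{-(1-C\eps)|\delta|^2/2}$. Apply \eqref{eq:quad} to these envelopes. With $c_y=(2\pi)^{d/2}p_0(y)\sigma^d$, we get
\[
\int\varpi\,dQ\ge(1-C\eps)c_y,\qquad\int\varpi\,\delta\delta^\top dQ\preceq(1+C\eps)c_yI,\qquad\int\varpi\,(1+|\delta|^2)\,dQ\le Cc_y.
\]
By \eqref{eq:cov}, $\nabla\hat m_\sigma(x)$ is the posterior covariance of $\delta$, which is dominated by its second moment. This proves the first bound. The second follows from $\nabla\hat m_\sigma(x)\xi=\operatorname{Cov}(\delta,\ip\delta\xi)$ and $|\ip\delta\xi|\le C\|\xi\|_*|\delta|$.

\emph{Step 3: proof of (b).} For fixed $x$ with $\ds(x)\le\eps$,
\[
\hat m_\sigma(x)-m_\sigma(x)=\frac{n^{-1}\sum_i\varpi(X_i)(X_i-m_\sigma(x))}{n^{-1}\sum_i\varpi(X_i)}.
\]
On $\mathcal E$ the denominator is at least $c\sigma^d$. The numerator is an average of i.i.d.\ centered vectors. By Step 2, $\varpi\le1$ and $|m_\sigma(x)-y|\le C\sigma$, so its second moment is at most $C\sigma^{d+2}/n$. This gives the bound inside the tube. For $x=Y+\sigma Z$, the event $\ds(x)>\eps$ has probability at most $Ce^{-c\log^2n}$ by Lemma~\ref{lem:tube}(b). There the error is at most $2\Gamma$, so its contribution is negligible.

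\emph{Step 4: proof of (c).} Let $\varphi_y$ be the density of $y+\sigma Z$, let $p=\int\varphi_y\,P_0(dy)$, and let $B=B(y,\sigma)$. By Jensen's inequality, $1/p\le P_0(B)^{-2}\int_B\varphi_{y'}^{-1}P_0(dy')$. Also $\int\varphi_y^2/\varphi_{y'}=e^{|y-y'|^2/\sigma^2}$. Hence $\int\varphi_y^2/p\le e/P_0(B)\le C\sigma^{-d}$, and
\[
\E\,\chi^2(P_n*\Ns\,\|\,P_0*\Ns)\le\frac1n\int\Bigl(\int\frac{\varphi_y^2}p\Bigr)P_0(dy)\le\frac C{n\sigma^d}.
\]
The claim follows from $\TV^2\le\chi^2$.
\end{proof}

\section{$\W$ Distribution Estimation}
\subsection{The discrete sampler}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first assume that $n$ is large and that
\[
(\log n)^{C_2}\le N\le n^{1/d}/(\log n)^{C_2}.
\]
The constant $C_2$ is chosen large at the end, and the other constants in Steps 1--3 do not depend on it. Let $J=\lfloor N\sigma_+/4\rfloor$. For large $C_2$, Proposition~\ref{prop:large} applies, $h\le t_J^3$, and $t/(1-t)\in[\sigma_-,\sigma_+]$ for all $t\in[h,t_{J+k}]$.

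\emph{Step 1: coupling.} Given the data, couple $x_J$ maximally with a point of law $\rho_{t_J}$. Let $x(\cdot)$ be the population trajectory through that point at time $t_J$. Its conditional law does not depend on the data. So it is independent of the data, $x(0)\sim P_0$, and
\[
\E\,\W(P_0,\widehat P_N)\le\E|x_0-x(0)|.
\]
Let $\mathcal G$ be the event that $\mathcal E$ holds, $z\in\Omega_J$, $x_J=x(t_J)$, and $\ds(\bar x(\sigma))\le\eps/2$ for all $\sigma\le\sigma_+$. By Proposition~\ref{prop:large}, Proposition~\ref{prop:est}(c) and \eqref{eq:stay},
\begin{equation}\label{eq:bad}
\Pr[\mathcal G^c]\le C(\log n)^C(N^{-k}+n^{-1/2}).
\end{equation}

\emph{Step 2: the error recursion.} Put $e_l=x_l-x(t_l)$ and
\[
g_l=h\bigl[\hat v(t_l,x_l)-\hat v(t_l,x(t_l))\bigr],\qquad\gamma(t)=(\hat\mu-\mu)(t,x(t)),
\]
\[
\tau_j=x(t_{j-1})-x(t_j)+h\sum_ib_ix'(t_{j+i}).
\]
Then \eqref{eq:rec} holds with $r_j=\sum_ib_i\gamma(t_{j+i})/(j+i)-\tau_j$, and
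\[
e_l-lg_l=\hat\mu(t_l,x_l)-\hat\mu(t_l,x(t_l)).
\]
Recall that $\hat\mu(t,x)=\hat m_{t/(1-t)}(x/(1-t))$. On $\mathcal G$, if $|e_l|\le\varrho:=c\eps$, then the segment from $x(t_l)/(1-t_l)$ to $x_l/(1-t_l)$ lies in $\{\ds\le\eps\}$. Since $t_l\le\eps$, Proposition~\ref{prop:est}(a) verifies the hypothesis of Lemma~\ref{lem:stab} with $\kappa=C\eps$. As $J\le n$, we have $J^{4\kappa}\le C$.

It remains to bound the initial errors. By \eqref{eq:cov}, $\hat v(t,\cdot)$ is globally $Ct^{-3}$-Lipschitz. Since $h\le t_J^3$, Gr\"onwall's inequality and the pathwise part of Proposition~\ref{prop:large} give, on $\mathcal G$,
\[
\max_{i<k}|e_{J+i}|\le L^CJ^{-k}+C\int_{t_J}^{t_{J+k}}|\gamma(t)|\,\frac{dt}t.
\]
Define
\[
\bar S=L^CJ^{-k}+\int_{t_J}^{t_{J+k}}|\gamma(t)|\,\frac{dt}t+\sum_{l=1}^{J+k-1}\frac{|\gamma(t_l)|}l+\sum_{j=1}^J|\tau_j|.
\]
Lemma~\ref{lem:stab} shows that $|e_0|\le C\bar S$ on $\mathcal G\cap\{\bar S\le c\eps\}$.

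\emph{Step 3: bias and variance.} The expression $\tau_j$ vanishes when $x$ is a polynomial of degree at most $k$. Apply Taylor's formula with integral remainder at $t_{j+k-1}$. The remainder at $t$ has norm at most $\int_t^{t_{j+k-1}}(s-t)^k|x^{(k+1)}(s)|\,ds$, and this extends to $t=0$ by continuity. Hence
\[
|\tau_j|\le C\int_{t_{j-1}}^{t_{j+k-1}}\min\{s,h\}^k\,|x^{(k+1)}(s)|\,ds.
\]
By Proposition~\ref{prop:reg},
\[
\sum_j\|\tau_j\|_{L^2}\le C\int_0^{1/2}\min\{s,h\}^k(1+s^{\beta-k})\,ds\le C(h^{\beta+1}+h^k\log N).
\]
By Proposition~\ref{prop:est}(b), $\|\mathbf 1_{\mathcal E}\gamma(t)\|_{L^2}\le Cn^{-1/2}t^{1-d/2}$. So the two terms involving $\gamma$ contribute at most
\[
Cn^{-1/2}h^{1-d/2}\sum_{l\le N}l^{-d/2}.
\]
This is at most $Cn^{-1/2}N^{d/2-1}$ for $d>2$, and at most $Cn^{-1/2}\log N$ for $d\le2$. Thus $\|\mathbf 1_{\mathcal E}\bar S\|_{L^2}\le\mathsf B$, where $\mathsf B$ has the form of the right side of \eqref{eq:main}.

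\emph{Step 4: conclusion.} Choose $C_2$ so large that $\mathsf B\le\eps^3$ throughout the assumed range of $N$. Outside $\mathcal G\cap\{\bar S\le c\eps\}$, use \eqref{eq:apriori}. By Chebyshev's inequality,
\[
\E|e_0|\le C\mathsf B+C\log n\,\bigl(\Pr[\mathcal G^c]+\mathsf B^2/\eps^2\bigr)\le C\mathsf B+C\log n\,\Pr[\mathcal G^c].
\]
Together with \eqref{eq:bad}, this proves \eqref{eq:main} in the assumed range. If $n$ is bounded or $N<(\log n)^{C_2}$, then \eqref{eq:main} follows from \eqref{eq:apriori} after enlarging $C$.

Finally, let $N\asymp n^{1/(d+2\beta)}$, which is admissible for large $n$. The first bracket of \eqref{eq:main} is $O(\rn)$. When $k>\beta+1$ and $d>2$, the second bracket is smaller than $\rn$ by a power of $n$, which absorbs the logarithm. Bounded $n$ is again covered by \eqref{eq:apriori}.
\end{proof}

\subsection{The memorization threshold}
\begin{proof}[Proof of Theorem~\ref{thm:mem}]
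(a) In this range, the right side of \eqref{eq:main} is $o(n^{-1/d})$. The preceding proof therefore couples $x_0$ with a point $Y\sim P_0$, independent of the data, such that $n^{1/d}\E|x_0-Y|\to0$. By dominated convergence,
\[
\Pr\bigl[n^{1/d}\min_i|Y-X_i|>r\bigr]=\E\bigl(1-P_0(B(Y,rn^{-1/d}))\bigr)^n\to\int e^{-\omega_dp_0r^d}dP_0.
\]
The limit is continuous in $r$, and the distance to the data is $1$-Lipschitz. This proves (a).

(b) Let $J=\lceil L^{C_3}\rceil$, where $C_3\ge3$ is large enough that the total variation bound of Proposition~\ref{prop:large} tends to zero. If the exponent $C$ in the statement is large, then $n(Lt_J)^d\to0$.

Couple $x_J$ maximally with $\Lambda(t_J)$, where $\Lambda(t)=(1-t)X_a+t\zeta$, the index $a$ is uniform, and $\zeta$ is standard Gaussian. With probability tending to one,
\[
z\in\Omega_J,\qquad x_J=\Lambda(t_J),\qquad\|\zeta\|_\circ\le L,\qquad R_i:=|X_i-X_a|\ge24Lt_J\quad\text{for all }i\ne a.
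\]
Indeed, the last condition fails with probability at most $Cn(Lt_J)^d$. Work on this event, and put $e_l=x_l-\Lambda(t_l)$. By \eqref{eq:hist}, $|e_l|\le CL^2h$ for $J\le l<J+k$.

Suppose that $1\le l<J+k$ and $|e_l|\le t_J$. Then $t_l\le2t_J\le1/2$. With $\lambda=(1-t_l)/t_l$, we have $\lambda R_i\ge12Lt_J/t_l\ge4(L+t_J/t_l)$ and $\lambda R_i\ge6L$. The logarithm of the posterior weight of $X_i$ relative to $X_a$ is therefore at most
\[
\lambda R_i(L+t_J/t_l)-\lambda^2R_i^2/2\le-\lambda^2R_i^2/4\le-9L^2.
\]
Hence $|\hat\mu(t_l,x_l)-X_a|\le2\Gamma ne^{-9L^2}\le Ch^2$. Downward induction using \eqref{eq:line} now gives $|e_j|\le CL^2h\le t_J$ for all $j\le J$. At $j=0$ this reads $|x_0-X_a|\le C\log(nN)/N$.
\end{proof}

\subsection{Trained networks}
\begin{proof}[Proof of Theorem~\ref{thm:net}]
The output \eqref{eq:out} is bounded by $C$. So we may assume that $n$ is large, and then $\sigma_-\le h\le\sigma_+/2$.

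\emph{Step 1: reduction to the empirical denoiser.} The drift in \eqref{eq:sde} is linear plus bounded, so the equation has a unique weak solution. Compare it with the process $\hat\xi$ that uses $\hat m$ and starts from $P_n*\Ns$ at $\sigma=n$. By the Fokker--Planck equation, $\hat\xi_s\sim P_n*\Ns$ at all times. Convexity of relative entropy and Girsanov's theorem give, for the path laws,
\[
\mathrm{KL}\bigl(\operatorname{Law}(\hat\xi)\,\|\operatorname{Law}(\xi)\bigr)\le\frac{\Gamma^2}{2n^2}+\frac{(1+\eta^2)^2}{4\eta^2}\int_h^n\|\mathsf m_\sigma-\hat m_\sigma\|^2_{L^2(P_n*\Ns)}\frac{d\sigma}{\sigma^3}.
\]
The integral equals $\Opt$, because $\hat m_\sigma$ is a conditional expectation. By Pinsker's inequality, replacing $\xi$ by $\hat\xi$ in \eqref{eq:out} costs at most $C(1/n+\sqrt{n\Opt})$ in $\W$. Then replacing $\mathsf m$ by $\hat m$ in \eqref{eq:out} costs at most $C\sqrt{\Opt}$, by Cauchy--Schwarz. So it suffices to treat $\xi=\hat\xi$ and $\mathsf m=\hat m$.

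\emph{Step 2: comparison with a population trajectory.} Let $s_+=-\log\sigma_+$. Given the data, couple $\xi_{s_+}$ maximally with the value $\bar x(\sigma_+)$ of a population trajectory. As before, $\bar x$ is independent of the data. By Proposition~\ref{prop:est}(c) and \eqref{eq:stay}, outside an event of probability $C(\log n)^Cn^{-1/2}$, the two points agree, $\mathcal E$ holds, and $\ds(\bar x(\sigma))\le\eps/3$ for all $\sigma\le\sigma_+$.

We separate the effect of the sampling noise by setting
\[
\zeta_s=e^{-s}\Bigl[\sqrt2\,\eta(B_s-B_{s_+})-\eta^2\int_{s_+}^se^r\bigl(\xi_r-\hat m_{e^{-r}}(\xi_r)\bigr)dr\Bigr],\qquad\zeta^*=\sup_{s_+\le s\le-\log h}\|\zeta_s\|_*.
\]
The integrand has the law of a conditional expectation of $Z$, and the time interval has length at most $\log n$. So Jensen's inequality, Doob's inequality and Lemma~\ref{lem:tube}(b) give $\|\zeta^*\|_{L^2}\le C\eta\log n$.

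Let $\gamma(\sigma)=(\hat m_\sigma-m_\sigma)(\bar x(\sigma))$. The remainder $u_s=\xi_s-\bar x(e^{-s})-\zeta_s$ starts at zero and solves
\[
\frac{du}{ds}=-u+\hat m_\sigma(\bar x+u+\zeta)-\hat m_\sigma(\bar x)+\gamma(\sigma).
\]
If $\zeta^*\le\eps/3$, then as long as $|u|\le c\eps$, the two bounds of Proposition~\ref{prop:est}(a) give
\[
|\hat m_\sigma(\bar x+u+\zeta)-\hat m_\sigma(\bar x)|\le(1+C\eps)|u|+C\zeta^*.
\]
Hence $d|u|/ds\le C\eps|u|+C\zeta^*+|\gamma|$ almost everywhere. Put
\[
S=\zeta^*\log n+\int_h^{\sigma_+}|\gamma(\sigma)|\,\frac{d\sigma}\sigma.
\]
By Gr\"onwall's inequality and continuity, $\sup_s|u_s|\le CS$ whenever $S\le c\eps$. In that case $|\hat m_\sigma(\xi_s)-m_\sigma(\bar x(\sigma))|\le CS+|\gamma(\sigma)|$. So the output lies within $CS$ of
\[
\int_1^2\mathsf K(\theta)\,y(h\theta)\,d\theta,\qquad y(\sigma):=m_\sigma(\bar x(\sigma)).
\]
Proposition~\ref{prop:est}(b) and $d>2$ give $\|\mathbf 1_{\mathcal E}S\|_{L^2}\le C\rn$. Both quantities being compared are bounded, so the exceptional events contribute at most $C\rn^2/\eps^2+C(\log n)^Cn^{-1/2}\le C\rn$.

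\emph{Step 3: extrapolation.} By \eqref{eq:ve}, $y=\bar x-\sigma\bar x'$. Hence $y(0)=\bar x(0)\sim P_0$, and
\[
y^{(k)}=-\sigma\bar x^{(k+1)}-(k-1)\bar x^{(k)}.
\]
Since $k>\beta+1$, \eqref{eq:reg} gives $\|y^{(k)}(\sigma)\|_{L^2}\le C\sigma^{\beta+1-k}$. The kernel $\mathsf K$ reproduces the value at zero of every polynomial of degree less than $k$. Taylor's formula at $2h$ therefore gives
\[
\Bigl\|\int_1^2\mathsf K(\theta)y(h\theta)\,d\theta-y(0)\Bigr\|_{L^2}\le C\int_0^{2h}\sigma^{k-1}\sigma^{\beta+1-k}\,d\sigma\le Ch^{\beta+1}=C\rn.
\]
Adding the three steps and applying Jensen's inequality to $\sqrt{\Opt}$ proves the theorem.
\end{proof}

\end{document}
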